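\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp bounds for list-recovery of random linear codes\\ over extension fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-recovery from erasures, one is given sets $S_1,\dots,S_n\subseteq\F_q$, all but a $\rho$ fraction of which have size at most $\ell$. The list size of a code is the largest number of its codewords that can lie in $S_1\times\dots\times S_n$, and the capacity is $R^*=(1-\rho)(1-\log_q\ell)$. Guruswami, Li, Mosheiff, Resch, Silas and Wootters proved that, if $q$ is a proper power of $\ell$, a random linear code of rate $R^*-\eps$ has list size at least $\ell^{\Omega(1/\eps)}$.

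We determine this list size. For fixed $q$, $2\le\ell<q$ and $0\le\rho<1$, the following hold with high probability.
\begin{itemize}
\item If $\ell$ is a power of the characteristic and $\eps>0$ is fixed and sufficiently small, the list size is \emph{exactly} $\max_K|K|^{\lfloor c_K/\eps\rfloor}$, provided that no $c_K/\eps$ is within $2^{-\Omega(1/\eps)}$ of an integer. Here $K$ ranges over the subfields such that $\ell$ is a power of $|K|$, and the constants $c_K$ are explicit.
\item For the same $\ell$ and at \emph{every} rate, the list size is within a constant factor of $q^y$, where $y>0$ solves $y(y+\eps n)=cn$ for an explicit constant $c$. The gap $\eps$ may depend on $n$ and may be zero or negative. At capacity the list size is $\Theta(q^{\sqrt{cn}})$.
\item For all other $\ell$, the list size at gap $\eps>0$ is $O(1/\eps)$.
\end{itemize}
The lower bounds come from a second moment argument for configurations of growing dimension. The upper bounds rest on a container lemma for systems of linear forms that often map an input list into itself.
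\end{abstract}

\section{Introduction}

A linear code is a subspace $\cC\subseteq\F_q^n$, and its rate is $R=\dim(\cC)/n$. List-recovery asks how many codewords remain possible when each symbol is known only up to a few candidates.

Fix $q=p^m$ with $p$ prime, an input list size $2\le\ell<q$, and an erasure fraction $0\le\rho<1$. A \emph{box} is a product $B=S_1\times\dots\times S_n$ in which $|S_i|=\ell$ for $\lceil(1-\rho)n\rceil$ indices $i$, and $S_i=\F_q$ for the rest. The \emph{list size} of $\cC$ is
\[
L(\cC)=\max_B|\cC\cap B|.
\]
In the terminology of \cite{GLMRSW}, $\cC$ is $(1-\rho,\ell,L)$-list-recoverable from erasures exactly when $L(\cC)<L$. The case $\rho=0$ is zero-error list-recovery. The capacity of this problem is $R^*=(1-\rho)(1-\log_q\ell)$, and we write $R=R^*-\eps$.

\paragraph{The cost of linearity.}
A completely random code has list size $O(\ell/\eps)$. Random linear codes can be far worse. Guruswami, Li, Mosheiff, Resch, Silas and Wootters \cite[Theorem 3.1]{GLMRSW} showed that if $q=\ell^t$ with $t\ge2$, and $\eps\le\frac{1-\rho}{20t}$ is fixed, then with high probability
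\begin{equation}\label{eq:old}
L(\cC)\ge\ell^{\lceil(1-\rho)/(20\eps)\rceil}.
\end{equation}
The classical upper bound is $q^{O(\ell/\eps)}$ \cite{ZP}. These bounds do not identify the constant in the exponent or the input lists that are worst. They also leave open how the list size passes from constant to exponential in $n$ as the rate crosses capacity. We answer these questions.

\subsection{Contributions}

Suppose that $\ell$ is a power of $p$. Call a subfield $K\subseteq\F_q$ \emph{admissible} if $\ell$ is a power of $|K|$; the prime field is always admissible. Let $N_K$ be the number of $K$-subspaces of $\F_q$ with $\ell$ elements, which is a Gaussian binomial coefficient. With $h_2$ the binary entropy function, put
\[
c_K=(1-\rho)\log_qN_K+\frac{h_2(\rho)}{\log_2q},\qquad
\kappa_K=\log_q|K|,\qquad
c=\max_K\kappa_Kc_K .
\]
Maxima over $K$ always range over admissible subfields. The following statements hold with high probability for a random linear code $\cC$ of rate $R^*-\eps$, with constants depending only on $q,\ell,\rho$.

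\begin{enumerate}
\item[(1)] \textbf{The exact list size below capacity.} If $\ell$ is a power of $p$, there is $\gamma>0$ such that for every sufficiently small fixed $\eps>0$,
\[
\max_K|K|^{\lfloor c_K/\eps-2^{-\gamma/\eps}\rfloor}\ \le\ L(\cC)\ \le\ \max_K|K|^{\lfloor c_K/\eps+2^{-\gamma/\eps}\rfloor}.
\]
The two sides are equal unless some $c_K/\eps$ is within $2^{-\gamma/\eps}$ of an integer. See Theorems~\ref{thm:lower}(a) and~\ref{thm:fixed}.

\item[(2)] \textbf{The list size at every rate.} If $\ell$ is a power of $p$, then uniformly over all rates,
\[
\log_qL(\cC)=\frac{\sqrt{\eps^2n^2+4cn}-\eps n}{2}+O(1).
\]
Thus $L(\cC)=\Theta(q^{c/\eps})$ for fixed $\eps>0$, and $L(\cC)=\Theta(q^{\sqrt{cn}})$ at capacity. For fixed $\eps<0$, the fullest box exceeds the average box by a factor $\Theta(q^{c/|\eps|})$. See Theorems~\ref{thm:lower}(b) and~\ref{thm:all}.

\item[(3)] \textbf{No other input list size is exponential.} If $\ell$ is not a power of $p$ and $\eps\ge0$, then $L(\cC)=O(\min\{n,1/\eps\})$. This by-product of our method shows that the hypothesis in (1) and (2) is necessary. See Proposition~\ref{prop:other}.
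\end{enumerate}

When $q=\ell^t$, the choice $K=\F_\ell$ has $c_K\ge(1-\rho)(1-1/t)$, at least ten times the constant in \eqref{eq:old}. For $q=4$, $\ell=2$, $\rho=0$, the bound \eqref{eq:old} is $2^{\lceil0.05/\eps\rceil}$. The true value, for small $\eps$ outside the exceptional windows, is $2^{\lfloor(\log_43)/\eps\rfloor}\approx2^{0.79/\eps}$.

The input lists used to prove \eqref{eq:old}, namely the multiples of $\F_\ell$, need not be the worst ones. Take $q=16$ and $\ell=4$, so that $N_{\F_2}=35$ and $N_{\F_4}=5$. For $\rho=0$ the maximum defining $c$ is attained by $\F_2$. It passes to $\F_4$ once $h_2(\rho)>(1-\rho)\log_2(7/5)$, at $\rho\approx0.09$. Our results also cover pairs such as $q=8$, $\ell=4$, to which \eqref{eq:old} does not apply.

\subsection{Overview of techniques}

\paragraph{Lower bounds.}
The formulas are predicted by a first moment heuristic, which extends the one in \cite{GLMRSW}. About $q^{c_Kn}$ boxes have $K$-subspaces as their sides. In each, the expected number of $D$-dimensional $K$-spaces spanned by independent codewords is about $q^{-\eps nD}|K|^{-D^2}$. The product of these quantities is $1$ when
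\[
D(\eps n+\kappa_KD)=c_Kn ,
\]
and such a space has $|K|^D$ elements.

The proof of \eqref{eq:old} uses the threshold theorem of \cite{MRRSW}, which treats configurations of bounded size. We need $D$ as large as $\sqrt n$, so we estimate the second moment directly. It is important to use only boxes in which the $K$-subspaces of size $\ell$ all occur about equally often. One of them is a vector space over no larger subfield, and this limits the ways in which two configurations can overlap. Rates above capacity are handled by passing to the dual code.

\paragraph{Upper bounds.}
In a basis of its span, a list of codewords becomes a set $U$ of linear forms. For an input list $S$, we measure how rarely all these forms map a random point of $S^D$ back into $S$, and call this the \emph{defect}. If $S$ is a subgroup, small defect forces the coefficients of the forms to lie almost entirely in the field that stabilizes $S$. Otherwise, small defect forces $U$ to be small. For fixed $\eps$, these facts and a union bound give the exact answer.

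Closer to capacity there are too many sets $U$ for a union bound. We show that sets of small defect lie in a few structured \emph{containers}. This controls the high moments of $|\cC\cap B|$, and we choose the order of the moment separately for each box.

\subsection{Related work}

\paragraph{List-recovery over a fixed field.}
Besides \cite{GLMRSW}, the closest work is that of Doron, Mosheiff, Resch and Ribeiro \cite{DMRR}. They obtain list size $O(1/\eps)$ for erasures over prime fields, and for errors over all fields. Their argument combines a mixing property of input lists with the increasing chains of Guruswami, H{\aa}stad and Kopparty \cite{GHK}. We use both ideas for input lists that are not subgroups, and (3) is essentially their argument taken beyond prime fields. The fingerprint step in our container lemma is the standard one from the container method \cite{KW,BMS,ST}.

Above capacity and over prime fields, Doron, Leonov, Mosheiff, Navas, Resch and Ribeiro \cite{DLMNRR} show that every box contains $1\pm o(1)$ times the average number of codewords. Result (2) quantifies the failure of this property when $\ell$ is a power of $p$.

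\paragraph{Large alphabets.}
When the gap is measured from the Singleton bound, Li and Shagrithaya \cite{LS} prove that every linear code needs list size $\ell^{\Omega(R/\eps)}$. Upper bounds for random linear codes over large alphabets appear in \cite{RW,LS,BCDZ}. They do not determine the list size when $q$ is fixed and $\eps$ tends to zero.

\paragraph{List-decoding.}
For list-decoding at radius $r$, Yuan and Zhu \cite{YZ} and Silas \cite{Silas} showed that the list size of a random linear code is $h_q(r)/\eps+O(1)$, matching the lower bound of \cite{GLMRSW}. Result (1) is a counterpart for list-recovery.

\subsection{Discussion and open problems}

\begin{itemize}
\item Our results concern random linear codes. We do not settle the question in \cite{DMRR} of whether every linear code over $\F_{\ell^t}$ has list size $\ell^{\Omega(1/\eps)}$.
\item The range of $\eps$ in (1) depends on $q$ and $\rho$, and we have not made it explicit, whereas \eqref{eq:old} has an explicit range. It would be interesting to let $q$ grow with $1/\eps$.
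\item In the exceptional windows of (1), we determine the list size only up to a factor $\sqrt q$.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:fixed} proves the container lemma and the upper bound in (1). Section~\ref{sec:all} proves the upper bounds in (2) and (3).

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms and entropies are to base $q$ unless indicated, so $\log p=1/m$. Implicit constants depend only on $q,\ell,\rho$, and also on $\eps$ when it appears as a subscript. We take $n$ sufficiently large. Put $n'=\lceil(1-\rho)n\rceil$ and $h=h_2(\rho)/\log_2q$, so that $\binom n{n'}=O(q^{hn})$. For a matrix $M$, we write $M\subseteq\cC$ if all its columns are in $\cC$. Subgroups are always additive.

\paragraph{Random linear codes.}
A random linear code of rate $R$ is a uniformly random subspace of codimension $s=n-\lfloor Rn\rfloor$. For $R$ bounded away from $0$, this is exponentially close in total variation to the parity-check model of \cite{GLMRSW}. A fixed subspace of dimension $d\le n-s$ lies in $\cC$ with probability
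$\pi_d=\prod_{i<d}\frac{q^{n-s}-q^i}{q^n-q^i}$, and $\pi_d=0$ for larger $d$. The factors are nonincreasing in $i$, and $\prod_{i\ge1}(1-2^{-i})>1/4$. Hence
\begin{equation}\label{eq:pi}
\pi_d\le q^{-sd},\qquad \pi_{2d}\le\pi_d^2,\qquad \pi_d\ge\tfrac14q^{-sd}\ \text{ if }d\le n-s .
\end{equation}

All boxes have the same size $q^v$. The \emph{gap} of the code is $g=s-v$, and $\eps n\le g\le\eps n+2$. When $\ell$ is a power of $p$, define
\[
y(g)=\tfrac12\bigl(\sqrt{g^2+4cn}-g\bigr).
\]
This function is positive and $1$-Lipschitz, so $y(g)=y(\eps n)+O(1)$. It satisfies
\begin{equation}\label{eq:y}
y(g)\,y(-g)=cn,\qquad y(-g)=y(g)+g .
\end{equation}

\paragraph{Lists and their fields.}
Translating by a codeword shows that $L(\cC)$ is attained by a box containing $0$. From now on, a \emph{list} is an $\ell$-subset of $\F_q$ containing $0$. There are at most $2^{q-1}$ lists, and at most $2^{qn}$ boxes containing $0$.

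For a nonzero subgroup $S\subseteq\F_q$, let $K_S=\{\alpha\in\F_q:\alpha S\subseteq S\}$. This is a subring of a finite field, hence a subfield. The group $S$ is a $K$-subspace exactly when $K\subseteq K_S$. For a list $S$ that is not a subgroup, set $K_S=\{0\}$. For a nonempty family $\cS$ of lists, let $K_\cS=\bigcap_{S\in\cS}K_S$. This is either $\{0\}$ or an admissible subfield.

Finally, for a subgroup $W\subseteq\F_q^d$, let
\[
W_{(i)}=\{w_i: w\in W,\ w_{i+1}=\dots=w_d=0\}.
\]
Filtering $W$ by the last nonzero coordinate gives $|W|=\prod_i|W_{(i)}|$.

\section{Lower bounds for list-recovery with erasures}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose that $\ell$ is a power of $p$, and let $\cC$ be a random linear code of rate $R=R^*-\eps$.
\begin{enumerate}
\item[(a)] There are $\eps_0,\gamma>0$ such that, for each fixed $\eps\in(0,\eps_0)$, with probability $1-q^{-\Omega_\eps(n)}$ we have $L(\cC)\ge\max_K|K|^{\lfloor c_K/\eps-2^{-\gamma/\eps}\rfloor}$.
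\item[(b)] For every $R\in[0,1]$, with probability $1-q^{-\Omega(\sqrt n)}$ we have $\log L(\cC)\ge y(g)-O(1)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first describe the products in which we will find many codewords. The definition is general enough to be preserved by duality.

\begin{definition}\label{def:bal}
Let $K$ be a subfield, and let $\cV$ be a set of at least two $K$-subspaces of $\F_q$. Assume that some $V_0\in\cV$, different from $\{0\}$ and $\F_q$, has $K_{V_0}=K$. Fix a distribution $\nu$ with support $\cV$, and integers $n_V$ summing to $n$ with $|n_V-\nu(V)n|\le2$. The associated \emph{balanced family} $\cB$ consists of all products $V_1\times\dots\times V_n$ in which each $V\in\cV$ occurs $n_V$ times. Its \emph{entropy} is $H=H(\nu)>0$.
\end{definition}

We have $|\cB|=q^{Hn-O(\log n)}$, and all members of $\cB$ have the same size.

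\begin{lemma}\label{lem:second}
Let $\cB$ be a balanced family over $K$ with entropy $H$, and put $\kappa=\log|K|$. Let $\cC$ be a random linear code of codimension $s$, and suppose that $g=s-\log|B|\ge0$ for $B\in\cB$. There are $D_0,\delta>0$ such that, whenever $D\ge D_0$ and $D(g+\kappa D)\le Hn$, some $B\in\cB$ has $|\cC\cap B|\ge|K|^D$, except with probability
\[
q^{-\Omega(n)}+q^{\,D(g+\kappa D)-Hn+O(D+\log n+n2^{-\delta D})}.
\]
All constants depend only on $q$, $\cV$ and $\nu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, assuming Lemma~\ref{lem:second}]
Let $K$ be admissible, with $\ell=|K|^a$. Write $\F_q=K(\xi)$, and let $V_0$ be the $K$-span of $1,\xi,\dots,\xi^{a-1}$. We claim that $K_{V_0}=K$. Any $\alpha\in K_{V_0}$ lies in $V_0$, so it is a polynomial in $\xi$ of degree $d<a$. If $d\ge1$, then $\xi^{a-d}\in V_0$, but $\alpha\xi^{a-d}$ has degree $a<[\F_q:K]$ and so is not in $V_0$. This proves the claim.

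Let $\nu$ give mass $(1-\rho)/N_K$ to each $K$-subspace of size $\ell$, and mass $\rho$ to $\F_q$. Use $\F_q$ in $n-n'$ coordinates, and divide the remaining coordinates as evenly as possible. This gives a balanced family $\cB_K$ of boxes, with entropy $c_K$.

\emph{Part (a).} For each $K$, apply the lemma with $D=\lfloor c_K/\eps-2^{-\gamma/\eps}\rfloor$. Then
\[
D(g+\kappa_KD)-c_Kn\le-\eps2^{-\gamma/\eps}n+O_\eps(1),\qquad 2^{-\delta D}=O(2^{-\delta c_K/\eps}).
\]
Choose $\gamma$ smaller than each of the finitely many constants $\delta c_K$. For small $\eps$, the failure probability is then $q^{-\Omega_\eps(n)}$.

\emph{Part (b), for $g\ge0$.} Choose $K$ with $\kappa c_K=c$, where $\kappa=\kappa_K$. Put $y=y(g)$ and $y'=y+g$, so that $y'\ge\sqrt{cn}$. Let $w\ge D_0$ be a constant. If $y\le2w+2$, it suffices to use the zero codeword. Otherwise take $D=\lfloor y/\kappa-w\rfloor\ge y/2\ge D_0$. By \eqref{eq:y},
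\[
D(g+\kappa D)\le(y/\kappa-w)y'=c_Kn-wy'.
\]
Each of $D$, $\log n$ and $n2^{-\delta D}=O(n/y)$ is $O(y')$, with constants independent of $w$. So for large $w$ the failure probability is $q^{-\Omega(\sqrt n)}$, and otherwise $|\cC\cap B|\ge|K|^D\ge q^{y-w-1}$ for some $B\in\cB_K$. This argument applies equally to any fixed balanced family over $K$ with entropy $c_K$.

\emph{Part (b), for $g<0$.} Take orthogonal complements under the $\F_p$-bilinear form $\operatorname{Tr}_{\F_q/\F_p}\ip{x}{x'}$. Then $\cC^\perp$ is the usual dual code, which is uniformly random of codimension $n-s$. For a subgroup $V\subseteq\F_q$, we have $\alpha V\subseteq V$ if and only if $\alpha V^\perp\subseteq V^\perp$. Hence the products $B^\perp=\prod_iV_i^\perp$, for $B\in\cB_K$, form a balanced family over $K$ with entropy $c_K$. The gap of $\cC^\perp$ for this family is $(n-s)-(n-v)=-g>0$. By the previous case, with probability $1-q^{-\Omega(\sqrt n)}$ some $B\in\cB_K$ has $|\cC^\perp\cap B^\perp|\ge q^{y(-g)-O(1)}$. For this box,
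\[
|\cC\cap B|=\frac{|\cC||B|}{|\cC+B|}=q^{-g}\,|\cC^\perp\cap B^\perp|\ge q^{y(g)-O(1)}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:second}}

Write $n_0=n_{V_0}=\Omega(n)$, and let $q^v$ now denote the size of the members of $\cB$. The hypothesis gives $D=O(\sqrt n)$. Also $n-s=(n-v)-g\ge n_0/m-Hn/D$, which exceeds $D$ if $D_0$ is large enough.

\paragraph{Reduction to collisions.}
Let $\Gamma$ be the set of pairs $(B,M)$, where $B\in\cB$ and $M\in\F_q^{n\times D}$ has all its columns in $B$. Let $Z$ count the pairs for which $M$ has rank $D$ and $M\subseteq\cC$. If $Z>0$, the $K$-span of the columns gives $|K|^D$ points of $\cC\cap B$.

For uniform $(B,M)\in\Gamma$ and fixed $u\ne0$, we have $\Pr[Mu=0]\le1/|B|\le2^{-n_0}$. So $M$ has rank $D$ with probability at least $1/2$, and \eqref{eq:pi} gives $\E Z\ge|\Gamma|q^{-sD}/8$.

By \eqref{eq:pi}, two matrices whose column spaces meet trivially contribute a nonpositive covariance. If the column spaces of $M$ and $M'$ meet in dimension $j\ge1$, both lie in $\cC$ with probability at most $q^{-s(2D-j)}$. In that case $MG=M'G'$ for some $D\times j$ matrices $G,G'$ of rank $j$, with $G$ in reduced column echelon form. Chebyshev's inequality therefore gives
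\begin{equation}\label{eq:cheb}
\Pr[Z=0]\le64\sum_{j=1}^DQ_j,\qquad Q_j=q^{sj}\sum_{G,G'}\Pr[MG=M'G'],
\end{equation}
where $(B,M)$ and $(B',M')$ are independent and uniform in $\Gamma$.

Fix $j,G,G'$. Regarding elements of $V^D$ as row vectors, define for $V,V'\in\cV$
\[
\phi(V,V')=\log|V^DG+V'^DG'|-\tfrac j2\log(|V||V'|).
\]
Independent uniform elements of subgroups $X$ and $X'$ coincide with probability $1/|X+X'|$. Applying this to each row, with $B=\prod V_i$ and $B'=\prod V'_i$, we get
\begin{equation}\label{eq:coll}
q^{sj}\Pr[MG=M'G'\mid B,B']=q^{\,gj-\sum_i\phi(V_i,V_i')}.
\end{equation}

\paragraph{Two properties of $\phi$.}
Since $G$ has $j$ independent rows, $|V^DG|\ge|V|^j$ for every subgroup $V$, and likewise for $G'$. Hence
\begin{equation}\label{eq:phi1}
\phi\ge0,\qquad\text{and}\qquad\phi(V,V')\ge\tfrac j{2m}\ \text{ if }|V|\ne|V'|.
\end{equation}
Next, any three subgroups satisfy $|X+X'||X+X''|\ge|X||X'+X''|$. Take $X=V^DG$, $X'=V'^DG'$ and $X''=V''^DG'$, where $V'\ne V''$. Then $X'+X''=(V'+V'')^DG'$ and $|V'+V''|^2\ge p|V'||V''|$, so $\phi(V,V')+\phi(V,V'')\ge j/(2m)$. Consequently each $V\in\cV$ has a partner $V^*\in\cV$ such that
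\begin{equation}\label{eq:phi2}
\phi(V,V')\ge\tfrac j{4m}\quad\text{for all }V'\ne V^*.
\end{equation}

\paragraph{Counting the pairs $(G,G')$.}
Let $\lambda=\min_{V'\in\cV}\phi(V_0,V')$, a nonnegative multiple of $1/(2m)$. We claim that the number of pairs $(G,G')$ with a given $\lambda$ is at most
\begin{equation}\label{eq:pairs}
|K|^{j(2D-j)}\,q^{O((\lambda+1)D)} .
\end{equation}
Fix the minimizer $V'$, at the cost of a constant factor. If $|V'|\ne|V_0|$, then $j\le2m\lambda$ by \eqref{eq:phi1}, and the trivial bound $q^{2jD}$ suffices.

Suppose that $|V'|=|V_0|$, and let $Y=V_0^DG+V'^DG'$. As $G$ contains the rows of the identity matrix, $Y$ contains $V_0^j$, with index $q^\lambda=p^{m\lambda}$. So $Y$ is generated by $V_0^j$ and $m\lambda$ further vectors, which leaves at most $q^{jm\lambda}$ choices for $Y$. Moreover, $Y_{(i)}=V_0$ for all but at most $m\lambda$ indices $i$.

For $V\in\{V_0,V'\}$, consider the subgroup $W=\{u\in\F_q^j:Vu\subseteq Y\}$. We have $\alpha V\subseteq Y_{(i)}$ for all $\alpha\in W_{(i)}$. If $Y_{(i)}=V_0$, any two nonzero $\alpha,\alpha'\in W_{(i)}$ satisfy $\alpha V=\alpha'V=V_0$, so $\alpha/\alpha'\in K_{V_0}=K$. Thus $|W_{(i)}|\le|K|$ for these $i$, and $|W|\le|K|^jq^{m\lambda}$.

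Each row of $G$ or $G'$ lies in the corresponding group $W$. There are at most $2^D$ choices for the pivot rows of $G$, and $2D-j$ other rows in the two matrices together. This proves \eqref{eq:pairs}.

\paragraph{Summing the terms.}
Given $B,G,G'$, let $B^*=\prod V_i^*$, and let $d(B',B^*)$ be the number of coordinates in which the sides of $B'$ and $B^*$ differ. By the definition of $\lambda$ and \eqref{eq:phi2}, the sum $\sum_i\phi(V_i,V'_i)$ is at least $\lambda n_0$, and also at least $\frac j{4m}d(B',B^*)$. It is therefore at least their average. Define
\[
\Phi(j)=\max_{B^*\in\cV^n}\ \E_{B'\in\cB}\,2^{-jd(B',B^*)/8}.
\]
We combine \eqref{eq:coll} with \eqref{eq:pairs} and sum over $\lambda$. The series is geometric because $D=o(n_0)$, and we obtain
\begin{equation}\label{eq:Qj}
Q_j\le q^{\,gj+\kappa j(2D-j)+O(D)}\,\Phi(j).
\end{equation}
Summing over all of $\cV^n$ in place of $\cB$ gives
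\begin{equation}\label{eq:Phi}
\Phi(j)\le|\cB|^{-1}\bigl(1+|\cV|2^{-j/8}\bigr)^n\le q^{-Hn+O(\log n+n2^{-j/8})}.
\end{equation}
Choose a constant integer $j_0\ge1$ with $\Phi(j_0)\le q^{-Hn/2}$. By Jensen's inequality, for all $j\ge1$,
\[
\Phi(j)\le\Phi(1)\le\Phi(j_0)^{1/j_0}\le q^{-Hn/(2j_0)}.
\]
If $j\le D/(8j_0)$, then $gj+\kappa j(2D-j)\le2j(g+\kappa D)\le Hn/(4j_0)$, so $Q_j\le q^{-\Omega(n)}$. For larger $j$, use \eqref{eq:Phi} and the bound $gj+\kappa j(2D-j)\le D(g+\kappa D)$. Substituting into \eqref{eq:cheb} proves the lemma with $\delta=1/(64j_0)$.\qed

\section{Upper bounds at a fixed gap to capacity}\label{sec:fixed}

\begin{theorem}\label{thm:fixed}
Suppose that $\ell$ is a power of $p$. There are $\eps_0,\gamma>0$ such that, for each fixed $\eps\in(0,\eps_0)$, a random linear code of rate $R^*-\eps$ satisfies
\[
L(\cC)\le\max_K|K|^{\lfloor c_K/\eps+2^{-\gamma/\eps}\rfloor}
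\]
with probability $1-q^{-\Omega_\eps(n)}$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{definition}
For a list $S$ and a set $U\subseteq\F_q^D$, let
\[
T_S(U)=\{x\in S^D:\ip xu\in S\text{ for all }u\in U\}.
\]
The \emph{defect} of $U$ on $S$ is $\lambda_S(U)=\log(\ell^D/|T_S(U)|)$.
\end{definition}

Since $0\in T_S(U)$, the defect lies in $[0,D]$. The next lemma holds for every $2\le\ell<q$.

\begin{lemma}[Containers]\label{lem:cont}
There is a constant $A_0$ with the following property. For each list $S$, each $D$ and each $\lambda\ge0$, there is a family of at most $q^{A_0(\lambda+1)D}$ subsets of $\F_q^D$, called containers, such that every $U$ with $\lambda_S(U)\le\lambda$ lies in a container. Moreover:
\begin{enumerate}
\item[(a)] if $S$ is a subgroup, each container meets at most $q^{m\lambda}$ cosets of $K_S^D$;
\item[(b)] otherwise, each container has at most $(D+1)q^{A_0(\lambda+1)}$ elements.
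\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, assuming Lemma~\ref{lem:cont}]
Let $U\subseteq\F_q^D$ contain the standard basis, and put $\omega(U)=\sum_Sq^{-\lambda_S(U)}$, summing over all lists. Say that $U$ \emph{occurs} if there are a box $B\ni0$ and a matrix $M\in\F_q^{n\times D}$ of rank $D$ with $M\subseteq\cC$ and $MU\subseteq B$. The $i$th row of $M$ must then lie in $T_{S_i}(U)$ whenever $S_i\ne\F_q$. By \eqref{eq:pi}, $U$ occurs with probability at most
\[
\binom n{n'}\bigl(\ell^D\omega(U)\bigr)^{n'}q^{D(n-n')}q^{-sD}=\binom n{n'}\omega(U)^{n'}q^{-gD}.
\]
Let $D_1=\lceil(q+1)/\eps\rceil$. There are only $O_\eps(1)$ sets $U$ with $D\le D_1$. So with probability $1-q^{-\Omega_\eps(n)}$, each of them that occurs satisfies
\begin{equation}\label{eq:occ}
\eps D\le h+(1-\rho)\log\omega(U).
\end{equation}
Assume this event. As $\omega(U)\le2^q$, inequality \eqref{eq:occ} fails for $D=D_1$. Hence no box through $0$ contains $D_1$ independent codewords.

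Take a box $B\ni0$ attaining $L(\cC)$. Choose from $\cC\cap B$ a basis of its span, and use it as the columns of $M$. Then $\cC\cap B=MU$ for an occurring set $U$ with $D<D_1$ and $|U|=L(\cC)$. The bound claimed in the theorem is at least $q^{c/\eps-1}$, so we may assume that
\begin{equation}\label{eq:big}
|U|>q^{c/\eps-1}.
\end{equation}
Define the positive constants
\[
\beta=(1-\rho)\min_K\log\frac{N_K}{N_K-1/4},\qquad
\eta=\min\Bigl\{\frac c{2A_0},\ \frac\beta{2^{q+1}m^2}\Bigr\},
\]
and let $\cS$ be the family of lists with $\lambda_S(U)<\eta/\eps$. In what follows, $\eps$ is sufficiently small.

By \eqref{eq:big} and Lemma~\ref{lem:cont}(b), every member of $\cS$ is a subgroup. The lists outside $\cS$ contribute at most $2^qq^{-\eta/\eps}$ to $\omega(U)$, so \eqref{eq:occ} shows that $\cS$ is nonempty. Thus $K=K_\cS$ is admissible, and $|\cS|\le N_K$.

Suppose that $U\subseteq K^D$. Since $\omega(U)\le N_K+2^qq^{-\eta/\eps}$, inequality \eqref{eq:occ} gives $D\le c_K/\eps+2^{-\eta/\eps}$. As $|U|\le|K|^D$, the desired bound follows with $\gamma=\eta$.

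Suppose instead that $U\not\subseteq K^D$. Then $U\not\subseteq K_S^D$ for some $S\in\cS$. For this list, $T_S(U)$ is a proper subgroup of $S^D$, so $q^{-\lambda_S(U)}\le1/2$. Therefore $\omega(U)\le N_K-1/4$, and \eqref{eq:occ} gives $\eps D\le c_K-\beta$. On the other hand, a nonempty intersection of cosets of the groups $K_S^D$, $S\in\cS$, is a coset of $K^D$. By Lemma~\ref{lem:cont}(a), $U$ meets at most $q^{2^qm\eta/\eps}$ cosets of $K^D$. Since $\kappa_K\ge1/m$,
\[
\log|U|\le\frac{\kappa_K(c_K-\beta)+2^qm\eta}\eps\le\frac{c-\beta/(2m)}\eps .
\]
This contradicts \eqref{eq:big}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cont}}

A \emph{chain of length $r$} is a sequence $u_0,\dots,u_r\in\F_q^D$ together with pairs of coordinates $I_1,\dots,I_r$, such that for each $j\ge1$ the vectors $u_0,\dots,u_{j-1}$ agree on $I_j$, while $u_j$ differs from them in both coordinates of $I_j$. The pairs are necessarily disjoint. The following is a variant of the chain lemma of \cite{GHK}.

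\begin{lemma}\label{lem:chain}
If $r\ge1$ and $U\subseteq\F_q^D$ has $|U|>q^{2(r-1)}(1+(q-1)D)$, then $U$ contains a chain of length $r$.
\end{lemma}

\begin{proof}
For each pair $I=\{i,j\}$ with $i<j$, let $(a_I,b_I)$ be a most frequent value of the restriction $u|_I$ over $u\in U$. Suppose that all the polynomials $(X_i-a_I)(X_j-b_I)$ vanish on $U$. Then any monomial involving two distinct variables agrees on $U$ with a polynomial of lower total degree. The functions on $U$ are therefore spanned by $1$ and the powers $X_i^e$, $1\le e<q$. This forces $|U|\le1+(q-1)D$, a contradiction.

So for some $I$, some $u\in U$ differs from $(a_I,b_I)$ in both coordinates. At least $|U|/q^2$ elements of $U$ equal $(a_I,b_I)$ on $I$. By induction they contain a chain of length $r-1$; for $r=1$, take any one of them. Append $u$ and $I$ to this chain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont} when $S$ is a subgroup]
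Let $W$ be the group generated by $U$ and $K_S^D$, so that $T_S(W)=T_S(U)$. Let $r$ be the number of indices $i$ with $W_{(i)}\ne K_S$. Then $K_S^D$ has index at most $q^r$ in $W$.

For each such $i$, choose $u\in W$ with $u_i\notin K_S$ and with all later coordinates zero. Once $x_1,\dots,x_{i-1}$ are fixed, the condition $\ip xu\in S$ confines $x_i$ to at most one coset of $\{a\in S:au_i\in S\}$, which is a proper subgroup of $S$. Hence $|T_S(U)|\le\ell^Dp^{-r}$, and $r\le m\lambda$.

As containers, take all subgroups that contain $K_S^D$ with index at most $q^{m\lambda}=p^{m^2\lambda}$. Each is generated by $K_S^D$ and $\lfloor m^2\lambda\rfloor$ further vectors, so there are at most $q^{m^2\lambda D}$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont} when $S$ is not a subgroup]
We first observe that, for nonzero $\alpha,\alpha'$ and any $z\in\F_q$,
\begin{equation}\label{eq:mix}
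\Pr_{a,a'\in S}[\alpha a+\alpha'a'+z\notin S]\ge\ell^{-2}.
\end{equation}
Otherwise $|\alpha S+\alpha'S|\le\ell$. This sumset contains both $\alpha S$ and $\alpha'S$, so all three sets would be equal, and $S$ would be closed under addition.

Let $\zeta=1/(4\ell^2)$. For $F\subseteq\F_q^D$, define
\[
\overline F=\Bigl\{u\in\F_q^D:\Pr_{x\in T_S(F)}[\ip xu\notin S]\le\zeta\Bigr\}.
\]
The containers are the sets $\overline F$ for which $|F|\le\lambda(\ln q)/\zeta$ and $\lambda_S(F)\le\lambda$. Padding $F$ with zero vectors does not change $\overline F$, so there are at most $q^{D\lambda(\ln q)/\zeta}$ containers.

Given $U$ with $\lambda_S(U)\le\lambda$, start from $F=\emptyset$ and add an element of $U\setminus\overline F$ for as long as one exists. Each step multiplies $|T_S(F)|$ by at most $1-\zeta$, while $|T_S(F)|\ge|T_S(U)|\ge q^{-\lambda}\ell^D$ throughout. So the process stops within $\lambda(\ln q)/\zeta$ steps, at a container $\overline F\supseteq U$.

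It remains to bound the size of a container $\overline F$. Let $u_0,\dots,u_r$ be a chain in it, with $r\ge1$. Call $x\in S^D$ \emph{good} if $\ip x{u_0}\in S$ and at most $2\zeta r$ indices $j\ge1$ have $\ip x{u_j}\notin S$. By Markov's inequality, at least a $1-\zeta-\frac12\ge\frac14$ fraction of $T_S(F)$ is good. So a uniform $x\in S^D$ is good with probability at least $q^{-\lambda}/4$.

For an upper bound on this probability, fix $a\in S$. Reveal the coordinates of $x$ outside the pairs, and then those in $I_1,\dots,I_r$ in order. The vector $u_j-u_0$ is nonzero in both coordinates of $I_j$ and vanishes on all later pairs. So the event $a+\ip x{u_j-u_0}\notin S$ is decided when $I_j$ is revealed, and by \eqref{eq:mix} it has conditional probability at least $\ell^{-2}$. By the Chernoff bound, the probability that at most $2\zeta r=r/(2\ell^2)$ of these events occur is at most $e^{-r/(8\ell^2)}$. A union bound over the value $a=\ip x{u_0}$ now gives
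\[
q^{-\lambda}/4\le\ell\,e^{-r/(8\ell^2)}.
\]
Thus $r=O(\lambda+1)$, and Lemma~\ref{lem:chain} yields $|\overline F|\le(D+1)q^{O(\lambda+1)}$.
\end{proof}

\section{Upper bounds at every rate}\label{sec:all}

\begin{theorem}\label{thm:all}
Suppose that $\ell$ is a power of $p$. For every $R\in[0,1]$, a random linear code of rate $R$ satisfies $\log L(\cC)\le y(g)+O(1)$ with probability $1-q^{-\Omega(\sqrt n)}$.
\end{theorem}

\begin{proposition}\label{prop:other}
Suppose that $\ell$ is not a power of $p$. For every $\eps\in[0,R^*]$, a random linear code of rate $R^*-\eps$ satisfies $L(\cC)=O(\min\{n,1/\eps\})$ with probability $1-q^{-\Omega(n)}$.
\end{proposition}

\subsection{Proofs of Theorem~\ref{thm:all} and Proposition~\ref{prop:other}}

Both results follow from one moment estimate. Write $f_K(D)=|K|^D$ if $K$ is a subfield, and $f_K(D)=D+1$ if $K=\{0\}$.

\begin{lemma}[Moments]\label{lem:mom}
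There is a constant $A\ge1$ with the following property. Let $k\ge1$ be an integer and $B\ni0$ a box. Let $\cS$ be a nonempty family of lists, each of which occurs at least $Ak$ times as a side of $B$, and put $K=K_\cS$.
\begin{enumerate}
\item[(a)] We have $\displaystyle\E|\cC\cap B|^k\le q^{O(k)}\max_{0\le D\le k}q^{-gD}f_K(D)^{k-D}$.
\item[(b)] Suppose also that $K\ne\{0\}$, and that some list $S^*$ which is not a $K$-subspace occurs at least $\tau Ak$ times, where $0\le\tau\le1$. Then (a) holds with $|K|^{(1-\tau/2)D}$ in place of $f_K(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}, assuming Lemma~\ref{lem:mom}]
Write $y=y(g)$ and $\sigma=2y+g=\sqrt{g^2+4cn}$. Set
\[
\kappa_0=\min\{c/q,\ 1/(2m)\},\qquad\theta=A\lceil\sigma/\kappa_0\rceil .
\]
First assume that $|g|\le\eps_1n$, where the constant $\eps_1>0$ is small enough to ensure $\theta\le n'/2^q$.

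\emph{Choosing a moment for each box.} Let $B\ni0$ be a box, and let $\cS$ be the family of lists occurring at least $\theta$ times in it. This family is nonempty. Put $K=K_\cS$, and define $\kappa=\kappa(B)$ as follows.

If $K=\{0\}$, set $\kappa=\kappa_0$. Otherwise, let $b$ be the number of sides of $B$ that are not $K$-subspaces. Each list appearing among these sides occurs fewer than $\theta$ times, and if $b>0$ then one of them occurs at least $b/2^q$ times. Set
\[
\tau=\frac b{2^q\theta}\le1,\qquad\kappa=(1-\tau/2)\kappa_K .
\]
In both cases $\kappa_0\le\kappa\le1$, so $k=\lceil\sigma/\kappa\rceil$ satisfies $k\ge\sigma$ and $Ak\le\theta$. Apply Lemma~\ref{lem:mom}(b) if $K\ne\{0\}$ and $b>0$, and part (a) otherwise. Since $D+1=O(q^{\kappa_0D})$, we obtain in all cases
\[
\E|\cC\cap B|^k\le q^{O(k)}\max_{0\le D\le k}q^{\kappa D(k-D)-gD}.
\]
By \eqref{eq:y}, $y\sigma=y^2+cn$. Hence, for $0\le D\le k$,
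\[
\kappa D(k-D)-gD-yk\ \le\ k+2yD-\kappa D^2-\frac{y\sigma}\kappa\ =\ k-\frac{(\kappa D-y)^2}\kappa-\frac{cn}\kappa .
\]
By Markov's inequality, there is a constant $w_0$ such that for all $w\ge w_0$,
\begin{equation}\label{eq:tail}
\Pr\bigl[|\cC\cap B|>q^{y+w}\bigr]\le q^{-(w-w_0)\sigma}\,q^{-cn/\kappa(B)}.
\end{equation}

\emph{The union bound.} We claim that $\sum_{B\ni0}q^{-cn/\kappa(B)}\le q^{O(\sigma)}$. The boxes with $K=\{0\}$ contribute at most $2^{qn}q^{-qn}\le1$. For an admissible $K$ and a given $b$, the number of boxes is at most
\[
\binom n{n'}N_K^{n'}\binom nb2^{qb}=O(q^{c_Kn})\binom nb2^{qb}.
\]
For each of them, since $\theta=O(\sigma)$,
\[
\frac{cn}{\kappa(B)}\ge\frac{c_Kn}{1-\tau/2}\ge c_Kn\Bigl(1+\frac\tau2\Bigr)\ge c_Kn+\frac{\eta bn}\sigma
\]
for some constant $\eta>0$. Summing over $b$ and $K$ gives
\[
O(1)\cdot\bigl(1+2^qq^{-\eta n/\sigma}\bigr)^n\le q^{O(\sigma)},
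\]
because $q^{-\eta n/\sigma}=O(\sigma/n)$. This proves the claim. For a large enough constant $w$, \eqref{eq:tail} now gives $L(\cC)\le q^{y+w}$, except with probability $q^{-\sigma}\le q^{-2\sqrt{cn}}$.

\emph{The remaining rates.} If $g>\eps_1n$, extend $\cC$ at random to a code $\cC'$ with gap $g'\in(\eps_1n-1,\eps_1n]$. Then $\cC'$ is a random linear code and $y(g')\le cn/g'=O(1)$. So $L(\cC)\le L(\cC')=O(1)$, with the required probability.

If $g<-\eps_1n$, take a random subcode $\cC'$ with gap $g'\in[-\eps_1n,-\eps_1n+1)$. The code $\cC$ is a union of $q^{g'-g}$ cosets of $\cC'$, and translates of boxes are boxes. By \eqref{eq:y},
\[
\log L(\cC)\le g'-g+y(g')+O(1)=-g+y(-g')+O(1)=-g+O(1)\le y(g)+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}, assuming Lemma~\ref{lem:mom}]
No list is a subgroup. In each box $B\ni0$, some list $S$ occurs at least $n'/2^q$ times. Apply Lemma~\ref{lem:mom}(a) with $\cS=\{S\}$ and $k=\lfloor n'/(2^qA)\rfloor=\Theta(n)$. As $g\ge\eps n\ge\eps k$,
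\[
\bigl(\E|\cC\cap B|^k\bigr)^{1/k}\le O(1)\cdot\max_{0\le D\le k}(D+1)q^{-\eps D}=O(\min\{n,1/\eps\}).
\]
The probability that $|\cC\cap B|$ exceeds $w$ times this bound is at most $w^{-k}$. For a large constant $w$, we may take a union bound over the at most $2^{qn}$ boxes containing $0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mom}}

Let $E\subseteq\F_q^k$ be a subspace of dimension $D$. Write it as the row space of a $D\times k$ matrix in reduced row echelon form, and let $U_E\subseteq\F_q^D$ be the set of columns of that matrix. Put $\lambda_S(E)=\lambda_S(U_E)$. Since $U_E$ contains the standard basis,
\[
|E\cap S^k|=|T_S(U_E)|=\ell^Dq^{-\lambda_S(E)}.
\]

\paragraph{Counting subspaces of small defect.}
We claim that there is a constant $A\ge1$ such that, for every nonempty family $\cS$ of lists and every $\lambda\ge0$,
\begin{equation}\label{eq:count}
\#\{E:\dim E=D,\ \lambda_S(E)\le\lambda\text{ for all }S\in\cS\}\le q^{A(\lambda+1)k}f_{K_\cS}(D)^{k-D}.
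\end{equation}
To specify such an $E$, first choose its pivot columns, in at most $2^k$ ways. Next, for each $S\in\cS$, choose a container for $U_E$ from Lemma~\ref{lem:cont}. There are at most $q^{2^qA_0(\lambda+1)D}$ ways to do so. Each of the $k-D$ remaining columns lies in the intersection of these containers.

If some $S\in\cS$ is not a subgroup, this intersection has at most $(D+1)q^{A_0(\lambda+1)}$ elements. Otherwise it meets at most $q^{2^qm\lambda}$ cosets of $K_\cS^D$. In either case its size is at most $q^{O(\lambda+1)}f_{K_\cS}(D)$, which proves \eqref{eq:count}.

\paragraph{Expanding the moment.}
The quantity $|\cC\cap B|^k$ counts $n\times k$ matrices whose columns lie in $\cC\cap B$. At most $\prod_i|E\cap S_i^k|$ matrices with columns in $B$ have row space $E$. Each has rank $\dim E$, so by \eqref{eq:pi},
\begin{equation}\label{eq:expand}
\E|\cC\cap B|^k\le\sum_Eq^{-g\dim E-\sum_Sn_S\lambda_S(E)},
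\end{equation}
where $n_S$ is the number of times the list $S$ occurs in $B$.

For (a), group the subspaces $E$ by $D=\dim E$ and $\lambda=\lfloor\max_{S\in\cS}\lambda_S(E)\rfloor$. There are at most $(k+1)^2$ groups. Each term in a group is at most $q^{-gD-Ak\lambda}$, and by \eqref{eq:count} the number of terms is at most
\[
X_1=q^{A(\lambda+2)k}f_K(D)^{k-D}.
\]
Multiplying these bounds proves (a).

For (b), subdivide the groups according to $\mu=\lfloor\lambda_{S^*}(E)\rfloor\in\{0,\dots,k\}$. Since $S^*\notin\cS$, each term is now at most $q^{-gD-Ak\lambda-\tau Ak\mu}$. The set $K'=K\cap K_{S^*}$ is either $\{0\}$ or a proper subfield of $K$, so $f_{K'}(D)\le2|K|^{D/2}$. Applying \eqref{eq:count} to $\cS\cup\{S^*\}$ bounds the number of terms by
\[
X_2=q^{A(\lambda+\mu+2)k}\,2^k\,|K|^{D(k-D)/2}.
\]
This number is also at most $X_1$, and hence at most $X_1^{1-\tau}X_2^\tau$. Each group therefore contributes at most
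\[
2^kq^{2Ak}\,q^{-gD}\,|K|^{(1-\tau/2)D(k-D)}
\]
to \eqref{eq:expand}. There are at most $(k+1)^3$ groups, which proves (b).\qed

\end{document}
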